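# Linear depth barrier in fixed-order bosonic variational quantum circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a standard bosonic variational circuit, one qubit visits $M$ modes in the same order in each of $L$ layers and displaces them conditionally. Zhang and Zhuang found a barren plateau, exponential in $M$, in these circuits and proposed to mitigate it by tuning the initial energy. We bound what any mitigation can achieve, at any energy, for unitary circuits with vacuum input. For a product target, the fidelity is at most $4^{L-1}F_{\rm cl}$, where $F_{\rm cl}$ is the fidelity of the best coherent state. The nonclassicalities of the individual modes sum to at most $2(L-1)$ bits. Cat states saturate both bounds in the large-amplitude limit. For product targets, the largest variance of a rotation-angle gradient over all initializations lies between $F_{\rm cl}^2/4$ and $16^{L-1}F_{\rm cl}^2/4$. Every pure Gaussian target with bounded squeezing parameters needs a depth at least proportional to its total squeezing energy. The fixed order is essential for product targets. With varying orders and large displacements, three layers prepare any number of large cats, and $\mathcal O(\log M)$ layers run $M/5$ arbitrary constant-depth single-mode circuits in parallel to constant error.

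## I. Introduction

A qubit coupled to an oscillator through echoed conditional displacement (ECD) gates can prepare Fock, squeezed and grid states, with gate parameters found by numerical optimization [1]. Zhang and Zhuang [2] studied the multimode version of this variational quantum circuit (VQC), in which every layer couples the qubit to modes $1,\dots,M$ in turn. For Gaussian and Fock targets and a random initialization with energy $E$ per mode, they obtained a gradient variance of order $E^{-M\nu}$. The exponent is $\nu=1$ at depth $\mathcal O(\log E)$ and $\nu=2$ at larger depth. They proposed to choose $E$ so as to make the gradient large.

Barren plateaus [3] describe random parameters, and for qubits they can sometimes be avoided by a better initialization [4] or a local cost function [5]. It is natural to ask whether such methods can remove the exponential dependence on $M$ here. The answer depends on what the circuit can prepare at its best parameters.

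Existing lower bounds do not settle this question. Zhou and Lucas [6] proved a nearly linear depth bound for $N$-component cats in a single mode. Energy-growth arguments [7,8] need bounded gate strengths. Coherent-state and Gaussian ranks [9–11] are now known to grow exponentially with $M$ for products of Fock states. An $L$-layer output has up to $2^{ML}$ coherent branches, however, so these rank bounds force only a constant depth. Entanglement bounds and parameter counting say nothing about a fixed product target.

Here we prove that the depth must grow linearly in $M$, even for $|1\rangle^{\otimes M}$ and with unlimited energy. We know of no earlier bound for such a target that grows with $M$. The underlying inequality has an optimal constant, and at depth $o(M)$ it fixes the best gradient-variance exponent over all initializations. A second argument extends the depth bound to entangled Gaussian targets with bounded squeezing. Finally, we construct circuits that need exponentially fewer layers when the order of the modes may change between layers.

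## II. Results

Let $D_j(\beta)$ displace mode $j$, and define the conditional displacement

$$
\mathrm{CD}_j(\beta)=|0\rangle\langle0|\otimes D_j(\beta)+|1\rangle\langle1|\otimes D_j(-\beta).
$$

The ECD gate is $\sigma^x\,\mathrm{CD}_j(\beta)$. A layer of the *fixed-order VQC* of Ref. [2] applies, for $j=1,\dots,M$, a rotation $\exp[-i\theta(\cos\phi\,\sigma^x+\sin\phi\,\sigma^y)/2]$ followed by an ECD gate on mode $j$. Every gate has its own parameters, and the displacements are unrestricted. We also allow a final qubit unitary, which only strengthens our upper bounds.

The input is $|0\rangle_q$ with all modes in vacuum, and there are no measurements or resets. We write $|\Psi\rangle$ for the output, $\rho$ for the state of the modes, and $\rho_j$ for that of mode $j$. For a target $|\psi\rangle$, the cost function and the classical fidelity are

$$
\mathcal C=|\langle 0,\psi|\Psi\rangle|^2,\qquad 
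F_{\rm cl}(\psi)=\max_{\boldsymbol\alpha\in\mathbb C^M}|\langle\boldsymbol\alpha|\psi\rangle|^2 ,
$$

where $|\boldsymbol\alpha\rangle$ is a coherent state. A single layer attains $\mathcal C=F_{\rm cl}$. We ask how much further layers can add.

### A. Reading the circuit along the modes

It is convenient to work with a larger class of circuits.

**Definition 1.** A *$K$-pass circuit* consists of $K$ passes that alternate between the orders $1,\dots,M$ and $M,\dots,1$, the last one ascending. Each pass applies one conditional displacement to every mode. Arbitrary qubit unitaries may act before, between and after these gates.

An $L$-layer fixed-order VQC is a circuit with $K=2L-1$ passes whose descending passes are idle. For it, $2^{K-1}=4^{L-1}$.

We contract the circuit mode by mode, as in transverse contraction and space-time duality [12,13]. The result has the form of a sequentially generated state [14] with a register of $K$ virtual qubits.

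**Lemma 2.** *The output of a $K$-pass circuit can be written as*

$$
|\Psi\rangle=P\,V_MW_{M-1}V_{M-1}\cdots W_1V_1|\lambda\rangle,\qquad \|P\|^2\|\lambda\|^2=2^{K-1}. \tag{1}
$$

*Here $|\lambda\rangle\in(\mathbb C^2)^{\otimes K}$, each $W_j$ is a unitary on this register, and $P$ maps the register to the physical qubit. The isometry $V_j$ creates mode $j$ in a coherent state:*

$$
V_j|\boldsymbol s\rangle=e^{i\chi_j(\boldsymbol s)}|\boldsymbol s\rangle|\alpha_j(\boldsymbol s)\rangle,\qquad \boldsymbol s\in\{0,1\}^K .
$$

The norm in Eq. (1) does not depend on $M$. All of it comes from the $K-1$ places where the qubit turns around (see Appendix A).

### B. Depth barrier in state preparation

#### 1. Product states and local costs

**Theorem 3.** (Fidelity bound.) *For every $K$-pass circuit and all bounded single-mode operators $O_j\ge0$,*

$$
\operatorname{Tr}\Big[\rho\bigotimes_{j=1}^M O_j\Big]\le 2^{K-1}\prod_{j=1}^M\sup_{\alpha}\langle\alpha|O_j|\alpha\rangle . \tag{2}
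$$

*In particular, for an $L$-layer fixed-order VQC and any product of single-mode targets,*

$$
\mathcal C\le 4^{L-1}F_{\rm cl}(\psi). \tag{3}
$$

*Inequality (3) also holds for products of two-mode squeezed vacua, with any pairing of the modes.*

The proof is in Appendices A and B. For $|1\rangle^{\otimes M}$ we have $F_{\rm cl}=e^{-M}$, so $\mathcal C\ge1/2$ requires

$$
L\ge \tfrac12+M/\ln4>0.72\,M .
$$

A linear bound likewise holds for copies of any pure state that is not coherent.

The restriction also applies to individual modes. Let $\delta(\sigma)$ be the trace distance from a state $\sigma$ to the closed convex hull of the coherent states [15]. Let

$$
\mathcal N(\sigma)=\sup_{O}\Big\{\operatorname{Tr}[\sigma\log_2O]-\log_2\sup_\alpha\langle\alpha|O|\alpha\rangle\Big\},
$$

where $O$ ranges over bounded positive operators with bounded inverse. This is the variational form of the measured relative entropy of nonclassicality of Ferrari *et al.* [16], which we take as the definition.

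**Theorem 4.** (Two bits per layer.) *Every output of an $L$-layer fixed-order VQC satisfies*

$$
\sum_{j=1}^M\mathcal N(\rho_j)\le2(L-1),\qquad \sum_{j=1}^M\delta(\rho_j)^2\le (L-1)\ln2 . \tag{4}
$$

For $L\ll M$, almost every mode is therefore close to a mixture of coherent states. A local cost function does not avoid this, since Eq. (4) gives

$$
\frac1M\sum_j\langle\psi_j|\rho_j|\psi_j\rangle\le\frac1M\sum_jF_{\rm cl}(\psi_j)+\sqrt{\frac{(L-1)\ln 2}{M}} .
$$

#### 2. Entangled Gaussian states

An entangled Gaussian state can have classical single-mode marginals, so it needs a different argument. Every pure Gaussian state arises from squeezed vacua with parameters $r_1,\dots,r_M\ge0$ by a passive linear unitary and a displacement [17]. Its squeezing energy is $\sum_k\sinh^2r_k$.

**Theorem 5.** (Gaussian targets.) *For every pure Gaussian target and every $L$-layer fixed-order VQC,*

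$$
\mathcal C\le4^{L-1}\exp\Big[-\frac{\eta^2}{192}\sum_{k=1}^M\tanh^2r_k\Big],\qquad \eta=1-\max_k\tanh r_k . \tag{5}
$$

For bounded $r_k$, reaching $\mathcal C\ge1/2$ thus takes a depth at least proportional to the squeezing energy, whatever the passive unitary is. The proof in Appendix C constructs an entangled Gaussian test operator that is compatible with the order of the modes.

#### 3. Optimal gradient variance

These bounds hold at every point of the landscape, so they apply to every initialization.

**Corollary 6.** (Barren plateau for all initializations.) *Let the target be a product of single-mode states or of two-mode squeezed vacua, and let $\theta_k$ be any of the $ML$ rotation angles $\theta$. Then*

$$
\tfrac14F_{\rm cl}^2\le\sup_\mu{\rm Var}_\mu[\partial_{\theta_k}\mathcal C]\le\tfrac14\,16^{L-1}F_{\rm cl}^2 , \tag{6}
$$

*where $\mu$ ranges over all parameter distributions, including those that depend on the target. For a general pure Gaussian target, the variance is at most one quarter of the square of the right side of Eq. (5).*

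For single-mode or two-mode squeezed vacua with energy $E_t$ per mode, $F_{\rm cl}^2=(1+E_t)^{-M}$. At fixed $E_t>0$ and $L=o(M)$, the best possible variance is therefore

$$
(1+E_t)^{-M(1+o(1))}.
$$

For Fock states with $E_t$ photons per mode, $F_{\rm cl}^2\le(2\pi E_t)^{-M}$. In this regime, mitigation can at best turn the scaling $E^{-M\nu}$ of Ref. [2] into the same law with $\nu=1$ and $E$ of the order of the target energy.

Moreover, a circuit that prepares these targets has $L=\Omega(M)$. It lies in the shallow regime of Ref. [2] only if $E=e^{\Omega(M)}$.

### C. Saturating and circumventing the barrier

Let $|{\rm cat}_\gamma\rangle\propto|\gamma\rangle+|-\gamma\rangle$ with $\gamma>0$.

**Theorem 7.** (Sharpness.) *For all $M,L\ge1$ and the target $|{\rm cat}_\gamma\rangle^{\otimes M}$, the supremum of $\mathcal C$ over $L$-layer fixed-order VQCs, with the final qubit unitary included, satisfies*

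$$
\lim_{\gamma\to\infty}\sup\mathcal C=\min\{1,\,4^{L-1}2^{-M}\}.
$$

*Hence exactly $\lceil M/2\rceil+1$ layers are needed for this limit to equal one. For $M=2(L-1)$, the first bound in Eq. (4) is saturated as $\gamma\to\infty$.*

Linear depth also suffices for other targets at fixed accuracy per mode. If an $\ell$-layer single-mode circuit reaches $\mathcal C=f$ for $\psi_1$, then $M\ell$ layers reach $\mathcal C\ge f^M$ for $\psi_1^{\otimes M}$, and for its image under any passive linear unitary (Appendix D).

Our lower bounds count layers. They force the fixed-order ansatz to have $\Omega(M^2)$ parameters, although treating the modes of a product target one after another uses only $\mathcal O(M)$ nontrivial gates.

One might suspect that a single qubit simply cannot work on many modes within a layer. The next theorem shows that it can. In a *free-order VQC*, each layer still visits every mode once, but in an order of its own.

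**Theorem 8.** (Changing the order.)

*(i) For every $M$, a three-layer free-order VQC prepares $|{\rm cat}_\gamma\rangle^{\otimes M}$ with fidelity tending to one as $\gamma\to\infty$.*

*(ii) Let $\sigma_1,\dots,\sigma_m$ be the oscillator states produced by arbitrary $\ell$-layer single-mode circuits, and let $0<\epsilon<1$. There is a free-order VQC with one qubit, $5m$ modes and*

$$
L=4\ell+3\lceil2\log_2(32m\ell/\epsilon)\rceil
$$

*layers whose reduced state on $m$ of the modes is within trace distance $\epsilon$ of $\sigma_1\otimes\cdots\otimes\sigma_m$.*

Both constructions use large displacements (Appendices D and E). To compare the two kinds of circuit, take all $\sigma_j$ equal to a fixed nonclassical $\sigma$, and fix $\epsilon<\delta(\sigma)$. Free order needs $\mathcal O(\log m)$ layers. By Eq. (4), fixed order needs more than $m(\delta(\sigma)-\epsilon)^2/\ln2$ layers, with any energy and any number of auxiliary modes.

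## III. Discussion

At depth $o(M)$, the fixed-order VQC has an exponentially small cost function at every parameter value for copies of any non-coherent pure state. The same is true for Gaussian targets with extensive, bounded squeezing. In this regime no initialization or optimizer can succeed, and the architecture has to change.

The proofs of the upper bounds apply unchanged to a $d$-level controller whose level selects the displacement, with $d^{K-1}$ in place of $2^{K-1}$. Thus $N$ control qubits that visit the modes together need $NL=\Omega(M)$. Inequality (2) also holds for controlled single-mode Gaussian gates, if the supremum is taken over pure Gaussian states. Conditional squeezing therefore does not remove the barrier for Fock targets.

Several questions remain. The exponent in Eq. (5) is not optimized and becomes weak at strong squeezing, and we do not know its optimal form. We also do not know whether Theorem 8 has a version with bounded energy per mode, or whether free-order circuits can be trained efficiently.

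## Appendix A: Proofs of Lemma 2, the product bounds and Corollary 6

**Proof of Lemma 2.** Expand the qubit in the computational basis at every conditional displacement. Let $s_{p,j}$ be its value when pass $p$ acts on mode $j$, and put $\boldsymbol s_j=(s_{1,j},\dots,s_{K,j})$. Given $\boldsymbol s_j$, mode $j$ undergoes a product of displacements. It ends in a state $e^{i\chi_j(\boldsymbol s_j)}|\alpha_j(\boldsymbol s_j)\rangle$, which defines $V_j$.

The amplitude of a configuration is a product of matrix elements of qubit unitaries. Between modes $j$ and $j+1$, pass $p$ contributes $R(s_{p,j+1},s_{p,j})$ if it ascends and $R^T(s_{p,j+1},s_{p,j})$ if it descends, where $R$ is the unitary at that position. The transpose of a unitary is unitary. The product of these $K$ factors is therefore $\langle\boldsymbol s_{j+1}|W_j|\boldsymbol s_j\rangle$ for a unitary $W_j$.

The remaining factors sit at the two ends of the chain:

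- The input gives a unit vector in the first label of pass 1.
- Each of the $K-1$ turns gives $R(s_{p+1,e},s_{p,e})$ with $e\in\{1,M\}$. As a vector in its two labels, this has norm $\sqrt2$.
- The last unitary maps the label $s_{K,M}$ to the output qubit.

Collect the factors at the end $j=1$ into $|\lambda\rangle$, and those at the end $j=M$ into $P$. At each end, every label occurs in exactly one factor. Both objects are thus tensor products, and $\|P\|^2\|\lambda\|^2=2^{K-1}$. ∎

**Proof of Theorem 3 for single-mode factors.** By Eq. (1), the left side of Eq. (2) equals

$$
\big\|P\,(O_M^{1/2}V_M)W_{M-1}\cdots W_1(O_1^{1/2}V_1)|\lambda\rangle\big\|^2\le2^{K-1}\prod_j\|V_j^\dagger O_jV_j\| .
$$

The matrix $V_j^\dagger O_jV_j$ is diagonal, with entries $\langle\alpha_j(\boldsymbol s)|O_j|\alpha_j(\boldsymbol s)\rangle$. This proves Eq. (2). Taking $O_j=|\psi_j\rangle\langle\psi_j|$ and using $\mathcal C\le\langle\psi|\rho|\psi\rangle$ gives Eq. (3). ∎

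**Proof of Theorem 4.** Jensen's inequality for the spectral measure of $\bigotimes_jO_j$, followed by Eq. (2), gives

$$
\sum_j\operatorname{Tr}[\rho_j\log_2O_j]\le\log_2\operatorname{Tr}\Big[\rho\bigotimes_jO_j\Big]\le2(L-1)+\sum_j\log_2\sup_\alpha\langle\alpha|O_j|\alpha\rangle .
$$

Optimizing each $O_j$ proves the first bound.

For the second, Hahn–Banach duality gives

$$
\delta(\sigma)=\sup_{0\le J\le I}\big(\operatorname{Tr}[\sigma J]-c_J\big),\qquad c_J=\sup_\alpha\langle\alpha|J|\alpha\rangle .
$$

Hoeffding's lemma states that $\mathbb E e^{tX}\le e^{t\mathbb EX+t^2/8}$ for a random variable $X\in[0,1]$. Hence $\langle\alpha|e^{tJ}|\alpha\rangle\le e^{tc_J+t^2/8}$ for $t\ge0$. Choosing $O=e^{tJ}$ and optimizing $J$ yields $\mathcal N(\sigma)\ln2\ge t\delta(\sigma)-t^2/8$. At $t=4\delta(\sigma)$ this reads $\mathcal N(\sigma)\ln2\ge2\delta(\sigma)^2$, so the second bound follows from the first. ∎

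**Proof of Corollary 6.** As a function of $\theta_k$, the cost has the form $c_0+c_1\cos(\theta_k-c_2)$. If $0\le\mathcal C\le F$ everywhere, then $|\partial_{\theta_k}\mathcal C|\le|c_1|\le F/2$. Theorems 3 and 5 now give the upper bounds.

For the lower bound, set all other rotations and the final unitary to the identity. There are then two branches, which end in opposite qubit states. Choose the displacements so that the branch ending in $|0\rangle_q$ carries the optimal coherent state. Then $\mathcal C=F_{\rm cl}(1\pm\cos\theta_k)/2$. Drawing $\theta_k$ uniformly from $\{\pi/2,-\pi/2\}$ gives variance $F_{\rm cl}^2/4$. ∎

## Appendix B: Ordered factorizations

Expand Eq. (1) as ${}_q\langle0|\Psi\rangle=\sum_sw_s|x_s\rangle$. Here $s=(\boldsymbol s_1,\dots,\boldsymbol s_M)$, and $x_s\in\mathbb C^M$ has entries $\alpha_j(\boldsymbol s_j)$. The next lemma uses the elementary direction of the factorization theory of multilinear Schur multipliers [18].

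**Lemma 9.** *Suppose that a function on $\mathbb C^M\times\mathbb C^M$ factorizes as*

$$
\Gamma(x,y)=X_M(x_M,y_M)\cdots X_1(x_1,y_1),
$$

*where $X_j(x_j,y_j):\mathcal H_{j-1}\to\mathcal H_j$ are Hilbert-space operators of norm at most $c_j$, and $\mathcal H_0=\mathcal H_M=\mathbb C$. Then*

$$
\Big|\sum_{s,s'}w_s\bar w_{s'}\Gamma(x_s,x_{s'})\Big|\le2^{K-1}\prod_jc_j .
$$

**Proof.** On two copies of the virtual register, define

$$
\mathcal X_j=\sum_{\boldsymbol s,\boldsymbol s'}e^{i\chi_j(\boldsymbol s)-i\chi_j(\boldsymbol s')}|\boldsymbol s,\boldsymbol s'\rangle\langle\boldsymbol s,\boldsymbol s'|\otimes X_j\big(\alpha_j(\boldsymbol s),\alpha_j(\boldsymbol s')\big).
$$

This operator is block diagonal, so $\|\mathcal X_j\|\le c_j$. With $p={}_q\langle0|P$, the sum equals

$$
(p\otimes\bar p)\,\mathcal X_M(W_{M-1}\otimes\bar W_{M-1})\cdots(W_1\otimes\bar W_1)\,\mathcal X_1(\lambda\otimes\bar\lambda).
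$$

The claim follows from $\|p\|^2\|\lambda\|^2\le2^{K-1}$. ∎

**Proof of Theorem 3 for two-mode squeezed vacua.** We factorize $\langle\psi|x\rangle=Y_M(x_M)\cdots Y_1(x_1)$. At the earlier mode $j$ of a pair, $Y_j(x_j)$ appends the unit vector $|x_j\rangle$ to the auxiliary space. At the later mode $k$, $Y_k(x_k)$ removes that tensor factor by the functional $u\mapsto\langle\psi_{\rm pair}|u,x_k\rangle$. The norm of this functional is at most the largest Schmidt coefficient of the pair, which is $\operatorname{sech}r$.

Lemma 9 with $X_j=Y_j(x_j)\otimes\overline{Y_j(y_j)}$ gives $\mathcal C\le4^{L-1}\prod_{\rm pairs}\operatorname{sech}^2r$. The product equals $F_{\rm cl}$, since it bounds the fidelity of every product state and the vacuum attains it. ∎

## Appendix C: Proof of Theorem 5

A final displacement preserves the form of Eq. (1), so we may assume that the target has zero mean. Put $\tau_k=\tanh r_k$. Then

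$$
\langle\psi|x\rangle=c\,e^{-|x|^2/2+b(x)/2},
$$

where the complex quadratic form $b$ equals $\sum_k\tau_kx_k^2$ after a unitary change of coordinates.

Identify $\mathbb C^M$ with $\mathbb R^{2M}$, with one block of two coordinates for each physical mode. Define a real symmetric matrix $Q$ by $x\cdot Qx=|x|^2-\operatorname{Re}b(x)$. Its eigenvalues are $1\pm\tau_k$, so $Q\ge\eta I$, and $|c|^2=\sqrt{\det Q}$. Below, $\|\cdot\|_2$ is the Hilbert–Schmidt norm.

### 1. A Gaussian test kernel

Let $S$ be real symmetric with $0\le S<Q$. Write $x\cdot Sx=x^\dagger Nx-\operatorname{Re}a(x)$, with $N$ a Hermitian $M\times M$ matrix and $a$ a complex quadratic form. Averaging over $x\mapsto ix$ shows that $0\le N<I$ and $\operatorname{tr}S=2\operatorname{tr}N$. Define

$$
\Gamma_S(x,y)=\langle y|x\rangle\exp\big[-y^\dagger Nx+\tfrac12a(x)+\tfrac12\overline{a(y)}\big].
$$

**Lemma 10.** *We have $\mathcal C\le\kappa\sum_{s,s'}w_s\bar w_{s'}\Gamma_S(x_s,x_{s'})$, where*

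$$
2\ln\kappa\le-\operatorname{tr}S-\ln\det(I-Q^{-1}S). \tag{7}
$$

**Proof.** Put $R=(I-N)^{1/2}$ and $|f(x)\rangle=e^{a(x)/2-x^\dagger Nx/2}|Rx\rangle$, where $|Rx\rangle$ is a coherent state. The overlap formula for coherent states gives $\langle f(y)|f(x)\rangle=\Gamma_S(x,y)$.

Define a vector $\varphi$ through its Bargmann function,

$$
\langle\varphi|z\rangle=c\exp\big[-\tfrac12|z|^2+\tfrac12(b-a)(R^{-1}z)\big].
$$

Then $\langle\varphi|f(x)\rangle=\langle\psi|x\rangle$. Substituting $z=Rx$ in the norm integral gives

$$
\kappa:=\|\varphi\|^2=|c|^2\det(I-N)\int\frac{d^{2M}x}{\pi^M}e^{-x\cdot(Q-S)x}=\det(I-N)\sqrt{\frac{\det Q}{\det(Q-S)}} ,
$$

which is finite. The Cauchy–Schwarz inequality for $\varphi$ and $\sum_sw_sf(x_s)$ proves the bound on $\mathcal C$. Equation (7) follows from $\det(I-N)\le e^{-\operatorname{tr}N}$. ∎

### 2. Kernels compatible with the mode order

**Lemma 11.** *Suppose that $S=(T+T^T)/2$, where $T$ is real, block lower triangular in the mode order, and satisfies $\|I-T\|\le1$. Then $\Gamma_S$ factorizes as in Lemma 9, with all $c_j=1$.*

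**Proof.** Define $u_j,v_j\in\mathbb R^2$ by

$$
u_j+iv_j=\Big(\frac{x_j+\bar y_j}2,\ \frac{x_j-\bar y_j}{2i}\Big).
$$

The exponent in the definition of $\Gamma_S$ equals $-(u+iv)^TS(u+iv)$. Indeed, both expressions are holomorphic in $x$ and antiholomorphic in $y$, and they agree at $x=y$. Also $|\langle y|x\rangle|=e^{-2|v|^2}$. Up to a product of phases that each involve only one mode, we therefore have

$$
\Gamma_S=\exp\Big[-u^TSu-v^T(2I-S)v-2i\sum_{j\ne k}u_j^TS_{jk}v_k\Big]. \tag{8}
$$

Let $A=(T-T^T)/2$. Triangularity gives $A_{kj}=S_{kj}$ for $k>j$. Consider the Hermitian matrix

$$
G=\begin{pmatrix}S&iA\\ iA&2I-S\end{pmatrix}=I+\sigma^z\otimes(S-I)+\sigma^x\otimes iA .
$$

Conjugate by the unitary that sends $\sigma^z\mapsto\sigma^x$ and $\sigma^x\mapsto\sigma^y$. Then $G-I$ becomes off-diagonal, with blocks $T-I$ and $T^T-I$. Hence $\|G-I\|\le1$, and so $G\ge0$.

Let $\xi=(u,v)$, and let $\xi_j$ be $\xi$ with all entries outside mode $j$ set to zero. The vector $g_j=\sqrt2\,G^{1/2}\xi_j\in\mathbb C^{4M}$ depends only on $(x_j,y_j)$. Displacement operators on $4M$ auxiliary modes satisfy

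$$
\langle0|D(g_M)\cdots D(g_1)|0\rangle=\exp\Big[-\tfrac12\sum_j|g_j|^2-\sum_{j<k}g_k^\dagger g_j\Big].
$$

The real part of this exponent is

$$
-\tfrac12\Big|\sum_jg_j\Big|^2=-\xi^TG\xi=-u^TSu-v^T(2I-S)v .
$$

Its imaginary part is

$$
-2\sum_{j<k}\big(u_k^TA_{kj}v_j+v_k^TA_{kj}u_j\big)=-2\sum_{j\ne k}u_j^TS_{jk}v_k .
$$

This reproduces Eq. (8). Absorb the single-mode phases into the unitaries $D(g_j)$, and the vacuum vectors into the first and last factors. ∎

### 3. Choice of the test

We want $S$ to point along the squeezed directions. Triangular truncation can increase the operator norm by a factor of order $\log M$. We avoid this loss with a Cayley transform, a device known from weak-type estimates for the Hilbert transform [19].

Let $\Delta$ be the positive part of $I-Q^{-1}$, and put $H=\eta\Delta/6$. Then

$$
\|\Delta\|_2^2=\sum_k\frac{\tau_k^2}{(1+\tau_k)^2}\ge\frac14\sum_k\tau_k^2 .
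$$

Let $Y$ be block lower triangular, with $Y_{jj}=H_{jj}$ and $Y_{kj}=2H_{kj}$ for $k>j$. Then $(Y+Y^T)/2=H\ge0$ and $\|Y\|_2^2\le2\|H\|_2^2$. Because $Y+Y^T\ge0$, both $(I+Y)^{-1}$ and $(I-Y)(I+Y)^{-1}$ exist and are contractions. Set

$$
Z=Y(I+Y)^{-1},\qquad T=\frac\eta2Z,\qquad S=\frac{T+T^T}2 .
$$

The matrix $T$ is block lower triangular, and $I-2Z=(I-Y)(I+Y)^{-1}$. It follows that $\|Z\|\le1$ and

$$
\|I-T\|=\big\|(1-\tfrac\eta4)I+\tfrac\eta4(I-2Z)\big\|\le1 .
$$

In particular $0\le S\le\frac\eta2I\le\frac12Q$. Lemmas 9–11 all apply, and they give $\mathcal C\le4^{L-1}\kappa$.

It remains to estimate $\kappa$. Apply $-\ln(1-t)\le t+t^2$, valid on $[0,\frac12]$, to the eigenvalues of $Q^{-1/2}SQ^{-1/2}$ in Eq. (7). This gives

$$
2\ln\kappa\le\operatorname{tr}[S(Q^{-1}-I)]+\eta^{-2}\|S\|_2^2 .
$$

Since $\|S\|_2\le\frac\eta2\|Y\|_2$, the last term is at most $\frac12\|H\|_2^2$.

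For the first term, write $Z=Y-Y^2(I+Y)^{-1}$. The subtracted matrix has trace norm at most $\|Y\|_2^2\le2\|H\|_2^2$, and $\|Q^{-1}-I\|\le1/\eta$. Hence

$$
\operatorname{tr}[S(Q^{-1}-I)]\le\frac\eta2\operatorname{tr}[H(Q^{-1}-I)]+\|H\|_2^2=-\frac{\eta^2}{12}\|\Delta\|_2^2+\|H\|_2^2 .
$$

Adding the two estimates, we obtain

$$
2\ln\kappa\le-\frac{\eta^2}{24}\|\Delta\|_2^2\le-\frac{\eta^2}{96}\sum_k\tau_k^2 ,
$$

which proves Eq. (5). ∎

## Appendix D: Preparation of cat states and of repeated targets

### 1. Writing and reading

We may use arbitrary qubit unitaries between conditional displacements. Up to a phase, every such unitary is a rotation of the allowed form followed by a $z$ rotation. The $z$ rotation passes through the next ECD gate with a sign change and joins the next unitary. An unused gate has $\beta=0$.

We may also use the controlled displacement

$$
|0\rangle\langle0|\otimes I+|1\rangle\langle1|\otimes D(\beta)=D(\beta/2)\,\mathrm{CD}(-\beta/2).
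$$

Unconditional displacements commute with conditional ones up to qubit $z$ rotations. A circuit of controlled displacements is therefore realized by a VQC with the same layout, except that each mode ends up displaced by $-\frac12\sum\beta$, where the sum runs over the controlled displacements on that mode.

For an integer $n$, let $|n)$ denote the coherent state $|2\gamma n\rangle$. For integer $b$ and real $t$,

$$
D(2\gamma b)|n)=|n+b),\qquad D(it/4\gamma)|n)=e^{itn}|n)+\mathcal O(|t|/\gamma).
$$

The states $|n)$ become orthonormal as $\gamma\to\infty$. Each circuit below has finitely many branches. We may thus treat these relations as exact and the states as orthonormal, at a total error that vanishes in this limit.

Suppose that a mode is in the state $|n)$ with $n\in2b\mathbb Z$.

- A *write* is the controlled shift $|z\rangle_q|n)\mapsto|z\rangle_q|n+bz)$.
- A later *read* is the controlled phase with $t=\pi/b$. It applies $(\sigma^z)^z$ to the qubit, where $z$ is the stored bit. Between two Hadamard gates it applies $(\sigma^x)^z$ instead.

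Splitting with a large displacement and disentangling with a small conjugate one is the mechanism of Ref. [20].

For cats we take $n=0$ and $b=1$, and aim for $[\,|0)+|1)\,]/\sqrt2$ in each mode. The residual displacement centers this state at the origin and adds a known relative phase. We cancel that phase by a qubit phase gate at the write.

### 2. Proof of Theorem 7

For every $\alpha$, one of the overlaps $|\langle\alpha|\pm\gamma\rangle|$ is at most $e^{-\gamma^2/2}$. Hence $F_{\rm cl}({\rm cat}_\gamma)\to1/2$, and Theorem 3 gives the upper bound.

For the construction, start with the qubit in $|0\rangle$. Apply a Hadamard gate and a write to each of two consecutive modes. The state becomes

$$
\tfrac12\sum_{z,z'}(-1)^{zz'}|z'\rangle_q|z)|z') .
$$

In the next layer, read the first mode with $\sigma^z$, which cancels the sign. Then read the second with $\sigma^x$, which returns the qubit to $|0\rangle$. This leaves two cats, and the same layer can go on to write the next two modes. A last unpaired mode is written and then read with $\sigma^x$.

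In this way $L$ layers make $\min\{M,2(L-1)\}$ cats. The last layer displaces any remaining modes to $|\gamma\rangle$, and each of them contributes a factor tending to $1/2$. This matches the upper bound.

Finally, let $M=2(L-1)$, and let $\Pi$ project onto the cat. The choice $O=\Pi+\epsilon(I-\Pi)$ gives $\liminf_{\gamma\to\infty}\mathcal N(\rho_j)\ge-\log_2(\frac12+\epsilon)$. Letting $\epsilon\to0$ shows that each mode carries one bit in the limit. ∎

### 3. Proof of Theorem 8(i)

The first layer visits the modes in the order $M,\dots,1$, with a Hadamard gate before each write. It produces

$$
2^{-M/2}\sum_z(-1)^{z_1z_2+z_2z_3+\cdots+z_{M-1}z_M}\,(\sigma^x)^{z_1}|0\rangle_q\,|z_1)\cdots|z_M). \tag{9}
$$

We remove all the signs at once by anticommutation, in the spirit of commutator constructions for branching programs [21] and ancilla-mediated gates [22].

Let $\Sigma_j=\sigma^x$ for odd $j$ and $\Sigma_j=\sigma^z$ for even $j$. Put $U_z=\Sigma_M^{z_M}\cdots\Sigma_1^{z_1}$.

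- Applying these factors in the order $1,3,2,5,4,\dots$ gives $(-1)^{z_2z_3+z_4z_5+\cdots}\,U_z$. The first factor is already present in Eq. (9), and the second layer supplies the others by reads.
- Applying them in the order $2,1,4,3,\dots$ gives $(-1)^{z_1z_2+z_3z_4+\cdots}\,U_z$. The third layer reads in the reverse of this order, so it applies the inverse of this operator.

Indices above $M$ are omitted in both orders. The factors $U_z$ cancel, so the qubit returns to $|0\rangle$. The two signs together cancel the sign in Eq. (9). ∎

With a general step $b$, the same three layers implement

$$
|n)\mapsto\frac{|n)+|n+b)}{\sqrt2},\qquad n\in2b\mathbb Z, \tag{10}
$$

simultaneously on any chosen set of modes.

### 4. Linear depth for repeated targets

A fixed-order layer with no qubit unitaries between its conditional displacements is a conditional displacement of an arbitrary collective mode. Run the given $\ell$-layer circuit on $M$ orthogonal collective modes in turn, and insert ${\rm diag}(1,e^{i\varphi_j})$ between consecutive runs. Averaging over independent uniform phases replaces each inserted gate by $|0\rangle\langle0|$. The average target amplitude thus has modulus $f^{M/2}$, so some choice of phases gives $\mathcal C\ge f^M$.

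## Appendix E: Parallel control: proof of Theorem 8(ii)

Give each of the $m$ data modes four helper modes. We first encode a qubit in each helper, following the grid encoding of Ref. [23]. We then use these qubits to provide a separate control qubit for every data mode.

**Helper qubits.** Let $k=\lceil2\log_2(32m\ell/\epsilon)\rceil$. Apply Eq. (10) to all helpers with $b=2^{k-1},\dots,2,1$. After $3k$ layers, each helper is in the uniform superposition of $|0),\dots,|2^k-1)$.

Write $n=2n'+z$ with $z\in\{0,1\}$. The bit $z$ is then in the state $|+\rangle$, and $n'$ is in a uniform superposition of $2^{k-1}$ consecutive values. Let $\mathsf X$ and $\mathsf Z$ be the Pauli operators of the bit.

The phase $(-1)^n$ is exactly $\mathsf Z$. The shift $n\mapsto n+1$ differs from $\mathsf X$ only by a conditional shift of $n'$. As long as $n'$ is in its initial state, replacing a controlled shift by a controlled $\mathsf X$ changes the state vector by at most $2^{1-k/2}$. We make this replacement now and bound the total error at the end.

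Between Hadamard gates on the physical qubit, a controlled $\mathsf Z$ flips that qubit exactly when $\mathsf Z=-1$. The same holds for $\mathsf X$.

**Two-layer steps.** Let $h_j$ be a real linear combination of the identity and the two quadratures of data mode $j$. The gate $e^{i\sigma^zh_j}$ is a conditional displacement times a $z$ rotation.

Start with the physical qubit in $|0\rangle$. In one layer, do the following for $j=1,\dots,m$:

1. Flip the qubit according to $\mathsf Z_{j1}$ and $\mathsf Z_{j2}$.
2. Apply $e^{i\sigma^zh_j}$.
3. Flip the qubit according to $\mathsf Z_{j3}$ and $\mathsf Z_{j4}$.

A second layer repeats all the flips and so restores $|0\rangle$. Evaluating on joint eigenstates of the operators $\mathsf Z$ shows that the net operation is $\prod_je^{iA_jh_j}$, where

$$
A_j=\mathsf Z_{j1}\mathsf Z_{j2}\prod_{i<j}\mathsf Z_{i1}\mathsf Z_{i2}\mathsf Z_{i3}\mathsf Z_{i4}.
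$$

Now use $\mathsf X$ in place of $\mathsf Z$, visiting helpers 1 and 3 before the data mode and helpers 2 and 4 after it. This gives $\prod_je^{iB_jh_j}$, where

$$
B_j=\mathsf X_{j1}\mathsf X_{j3}\prod_{i<j}\mathsf X_{i1}\mathsf X_{i2}\mathsf X_{i3}\mathsf X_{i4}.
$$

The supports of $A_i$ and $B_j$ share $4(j-1)+1$ helpers if $i=j$, and $4(\min\{i,j\}-1)+2$ helpers otherwise. Hence $A_i$ and $B_j$ anticommute exactly when $i=j$. The pairs $(A_j,B_j)$ are therefore the operators $(\sigma^x,\sigma^z)$ of $m$ independent effective qubits. Each effective qubit starts in $|0\rangle$, because initially every $B_j$ equals $+1$.

**Simulation.** By the Euler decomposition, an $\ell$-layer single-mode circuit is a product of $\ell$ blocks $e^{i\sigma^zh}e^{i\vartheta\sigma^x}$, up to an initial $z$ rotation and a final qubit unitary. Neither of those affects the oscillator's output state. One block can be applied to all $m$ effective qubits and their data modes in four layers, with independent parameters. The total depth is $3k+4\ell$.

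The circuit uses $8m\ell$ controlled $\mathsf X$ gates. The ideal circuit never changes the registers $n'$, so a telescoping sum bounds the replacement error by

$$
8m\ell\cdot2^{1-k/2}\le\epsilon/2 .
$$

Choose $\gamma$ large enough that the error from Appendix D.1 is also at most $\epsilon/2$. The residual displacements act only on the helpers and do not change the reduced state of the data modes. That state is thus within trace distance $\epsilon$ of $\bigotimes_j\sigma_j$. ∎
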